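# How Much Non-Monotonic Decision Rules Can Gain Under Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much a non-monotonic rule can improve on the best monotonic rule for a location parameter $\theta$. There is one measurement $Z=\theta+V$, the loss is zero-one, and $\theta$ lies in an arbitrary finite set. Let $q$ and $p$ be the maximin success probabilities of all rules and of nonrandomized monotonic rules. If $V$ has a known symmetric unimodal density, then

$$q\le \min_{k\ge1}\frac{1+2k^2p}{2k+1}.$$

Every point of this polygon is approached by suitable location sets with finite scale mixtures of Cauchy or Gaussian noise. This remains true when monotonic rules are replaced by rules with any fixed number of monotonic pieces. In particular, $p\ge q^2/2$, the two minimax risks differ by at most $2/7$, and their ratio is at most $3/2$. All three constants are best possible.

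The article also finds the exact boundary for unimodal noise without symmetry, for an odd number of equally spaced locations, and for uncertain symmetric unimodal noise. For known unimodal noise, random mixing of monotonic rules reduces the loss to an asymptotically sharp logarithmic factor.

## 1 Introduction

This article compares monotonic and unrestricted estimators of $\theta$ in the model $Z=\theta+V$. The theory of monotonic rules rests on a monotone likelihood ratio [Karlin and Rubin, 1956]. For zero-one loss and a restricted location, [Zeytinoglu and Mintz, 1984] finds globally minimax monotonic rules under that assumption. Without it, the rules found there are minimax only within a class of monotonic rules. The robust theory of [Zeytinoglu and Mintz, 1988] makes a similar distinction, and [Kamberova and Mintz, 1999] continues the study of minimax and near-minimax rules. More recently, [Bartroff and Chakraborty, 2025] computes optimal fixed-width intervals for general families, again among monotonic procedures.

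The closest earlier work is [McKendall and Mintz, 1990], which shows that the restriction has a cost. It exhibits non-monotonic *ziggurat* minimax rules for Cauchy noise on $\Theta_n=\{0,\pm1,\dots,\pm n\}$. It also exhibits non-monotonic minimax rules on $\Theta_1$ for Gaussian noise with two possible scales. It does not determine how large the cost can be, and I know of no earlier sharp bound.

The first problem considered here has known unimodal noise and an arbitrary finite set of locations. The largest possible gain from non-monotonicity is given by an explicit polygon with infinitely many sides. In the worst case, the restriction to monotonic rules roughly squares the success probability. A ziggurat rule has three monotonic pieces, and no fixed number of pieces improves this worst case.

The remaining problems show what causes the gain. If monotonic rules may be mixed at random, the ratio of success probabilities is at most logarithmic. If the locations are equally spaced, it is less than $2$. For a fixed unimodal density, it is bounded over all location sets exactly when the density is bounded. If the noise is symmetric and unimodal but uncertain, only one side of the polygon survives.

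Section 2 finds the polygon. Section 3 treats randomization. Section 4 treats equally spaced locations and fixed noise. Section 5 treats uncertain noise.

## 2 Unimodal Noise Distribution

This section finds the exact boundary between monotonic and unrestricted performance. Section 2.1 gives notation and a bound valid for all rules. Section 2.2 previews the result with an example. Section 2.3 constructs good monotonic rules, and section 2.4 constructs problems in which they cannot be improved. Section 2.5 assembles the results.

### 2.1 Unimodal Distribution

The noise has density $f$ and distribution function $F$. The density is *unimodal* if it is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. It is *symmetric* if it is even. Unimodality is assumed throughout.

**Notation** The locations are $\Theta=\{\theta_1<\dots<\theta_m\}$, with gaps $g_i:=\theta_{i+1}-\theta_i$. The *success* of a rule $\delta$ at $\theta$ is $S(\theta,\delta):=P_\theta(\delta(Z)=\theta)$. Its zero-one risk is $1-S(\theta,\delta)$.

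**Definition: monotonic rule** A monotonic rule is a non-decreasing function $\delta:\Re\to\Theta$. It has thresholds $-\infty=x_0\le x_1\le\dots\le x_m=\infty$ and equals $\theta_i$ between $x_{i-1}$ and $x_i$. A nonrandomized rule has *$r$ pieces* if $\Re$ splits into at most $r$ intervals on each of which the rule is non-decreasing or non-increasing.

**Notation** The supremum of $\min_\theta S(\theta,\delta)$ is written

- $q$ over all rules, randomized or not;
- $p$ over monotonic rules;
- $p_r$ over rules with $r$ pieces.

Thus $p\le p_r\le q$, and the minimax risk is $1-q$.

For $\lambda>0$, let $E_\lambda$ be the closure of $\{f>\lambda\}\cup\{0\}$. These sets are nested compact intervals. Define

$$W(g):=\int_0^\infty\min(g,|E_\lambda|)\,d\lambda .$$

This is Lévy's concentration function. It is continuous and non-decreasing, it is positive for $g>0$, and $W(0)=0$, $W(\infty)=1$. Integration over level sets gives

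$$\int\big(f(z\pm g)-f(z)\big)^+dz=W(g).\tag{1}$$

**Definition: window** A window $I(g)$ is a closed interval of length $g$ that contains $0$ and is comparable under inclusion with every $E_\lambda$. Integration over level sets shows that its probability is $W(g)$.

Windows for finitely many lengths can be chosen nested. To see this, start with the chain consisting of $\{0\}$ and the $E_\lambda$, and add one window at a time. Choose each between the union of the members of length at most $g$ and the intersection of the longer members. For symmetric $f$, take $I(g)=[-g/2,g/2]$.

Proposition 1 bounds the success of any rule. It is a spanning-tree bound of the kind in [Hunter, 1976].

**Proposition 1** *Let $\vartheta_1,\dots,\vartheta_k$ be distinct points of $\Theta$, with weights $\pi_1\ge\dots\ge\pi_k\ge0$. Put $\tau_1:=1$ and $\tau_i:=W(\min_{j<i}|\vartheta_i-\vartheta_j|)$ for $i>1$. Then*

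$$q\sum_i\pi_i\le\sum_i\pi_i\tau_i .$$

*In particular, for $l\le v$,*

$$(v-l+1)\,q\le1+\sum_{l\le i<v}W(g_i).\tag{2}$$

**Proof** Write $f_i:=f(\cdot-\vartheta_i)$. Every rule has $\sum_i\pi_iS(\vartheta_i,\delta)\le\int\max_i\pi_if_i$. Let $\vartheta_j$ be the nearest predecessor of $\vartheta_i$. Including the $i$th function raises the running maximum by at most

$$(\pi_if_i-\pi_jf_j)^+\le\pi_i(f_i-f_j)^+ .$$

Integrate and use (1). For (2), take equal weights and list the points from left to right. □

### 2.2 Overview

The boundaries are these two functions of $s\ge0$, where $k$ ranges over the integers:

$$U(s):=\inf_{k\ge1}\Big(\frac1k+\frac{k-1}{2}\,s\Big),\qquad U_{\rm sym}(s):=\inf_{k\ge1}\frac{1+2k^2s}{2k+1}.$$

For $s>0$ and $0<u\le1$,

$$u\le U(s)\iff\sum_{j\ge1}(u-js)^+\le1-u,\tag{3}$$

$$u\le U_{\rm sym}(s)\iff2\sum_{j\ge1}\big(u-(2j-1)s\big)^+\le1-u.\tag{4}$$

Both equivalences hold because each sum is the largest of the partial sums taken without positive parts.

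**Example 2.1** Let $\mathcal C(0,\sigma)$ be the Cauchy distribution with scale $\sigma$. For large $L$, take

$$\Theta=\{0,\ \pm L,\ \pm(L+L^3),\ \pm(L+2L^3)\},$$

$$V\sim\tfrac17\,\mathcal C(0,1)+\tfrac27\,\mathcal C(0,L^2)+\tfrac47\,\mathcal C(0,L^4).$$

The first component identifies all seven locations. The second identifies the four outer ones, which therefore get success $3/7$. A non-monotonic rule shares the remaining observations among the three inner locations. Each of these gets $\frac17+\frac13(\frac27+\frac47)=\frac37$.

A monotonic rule that gives $0$ more than $1/7$ must displace a neighbor of $0$. That neighbor must in turn displace the two outer locations on its side, and too little probability remains for them. Section 2.5 proves that $q\to3/7$ and $p\to1/7$. In the limit, the best monotonic rule does no better than a blind random guess. □

### 2.3 Monotonic Rule

Proposition 2 attempts to build a monotonic rule with success $s$ by placing thresholds from left to right. The idea is that of the Push algorithm, which [Bartroff and Chakraborty, 2025] credits to Asparouhov and Lorden. The version here records only one window for each gap.

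**Notation** Choose nested windows $I(g_i)=[c_i,c_i+g_i]$. Put $a_i:=F(c_i)$ and $b_i:=F(c_i+g_i)$, so that $b_i-a_i=W(g_i)$. For $s>0$, define $y_0:=0$,

$$y_i:=\begin{cases}a_i&\text{if } y_{i-1}+s\in[a_i,b_i]\\ y_{i-1}+s&\text{otherwise}\end{cases}\qquad(1\le i<m),$$

and $y_m:=y_{m-1}+s$. The increments of this sequence are at most $s$, and $y_i\notin(a_i,b_i)$ for $1\le i<m$.

**Proposition 2** *If $y_m\le1$, then $p\ge s$. In particular, $p\ge1/m$.*

**Proof** If some $y_{i-1}+s$ with $i<m$ exceeded $1$, then so would $y_i,\dots,y_m$. Hence $y_{i-1}+s\le1$ for all $i\le m$.

For $1\le i<m$, put $x_i:=\theta_i+c_i+g_i$ in the first case of the recursion. In the second case $0<y_i<1$; choose $x_i$ with $F(x_i-\theta_i)=y_i$. In both cases,

$$F(x_i-\theta_i)\ge y_{i-1}+s,\qquad F(x_i-\theta_{i+1})\le y_i .$$

With $x_0=-\infty$ and $x_m=\infty$, it follows that $F(x_i-\theta_i)-F(x_{i-1}-\theta_i)\ge s$ for every $i$. Thus the $x_i$ increase and define a rule with success at least $s$. The last assertion follows from $y_m\le ms$. □

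Proposition 3 turns a failure of this construction into a bound on all rules.

**Proposition 3** *Every unimodal $f$ satisfies $q\le U(p)$. If $f$ is also symmetric, then $q\le U_{\rm sym}(p)$.*

**Proof** Fix $s>p$, so that $y_m>1$. The intervals $(a_i,b_i)$ are nested. Interpolate them to a nested family of open intervals $J_t\subseteq(0,1)$, for $0<t\le1$, such that $|J_t|=t$ and $J_{W(g_i)}=(a_i,b_i)$. For symmetric $f$, take $J_t=(\frac{1-t}2,\frac{1+t}2)$.

Write $J_q=(\alpha,\alpha+q)$. Let $v$ be the first index with $y_v\ge\alpha+q$, and let $l<v$ be the last earlier index with $y_l\le\alpha$. For $l<i<v$, the point $y_i$ lies in $J_q$ but not in $J_{W(g_i)}$. Hence $d_i:=\inf\{t:y_i\in J_t\}$ satisfies $W(g_i)\le d_i\le q$. Inequality (2) for the locations $\theta_{l+1},\dots,\theta_v$ gives

$$\sum_{l<i<v}(q-d_i)\le1-q.\tag{5}$$

For $t\le q$, the sequence $y_l,\dots,y_v$ crosses $J_t$ with increments at most $s$. It therefore has at least $j$ terms in $J_t$ whenever $js<t$. Consequently,

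$$\sum_{l<i<v}(q-d_i)=\int_0^q\#\{i:\ l<i<v,\ y_i\in J_t\}\,dt\ \ge\ \sum_{j\ge1}(q-js)^+ .$$

By (3) and (5), $q\le U(s)$.

Now let $f$ be symmetric, so that $d_i=|2y_i-1|$. Let $Y$ be the set consisting of $y_l,\dots,y_v$ and the numbers $y_l-js$ and $y_v+js$ for $j\ge1$. Adjacent elements of $Y$ are at most $s$ apart, since the sequence cannot step upward across a longer gap.

Take the $k$ largest elements of $Y$ below $\frac12$ and the $k$ smallest elements not below $\frac12$. Counting outward, the $j$th elements on the two sides are at most $(2j-1)s$ apart. Therefore

$$\sum_{y\in Y}\big(q-|2y-1|\big)^+\ \ge\ 2kq-2s\sum_{j=1}^k(2j-1)=2kq-2k^2s .$$

Only the $y_i$ with $l<i<v$ contribute to the left side. By (5), $(2k+1)q\le1+2k^2s$.

In both cases, let $s\downarrow p$ for each fixed $k$. □

### 2.4 Multiscale Problem

This section builds the problems used for most of the sharpness results.

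**Definition: multiscale problem** Fix a unimodal density $\varphi$, numbers $0=t_0<t_1<\dots<t_K=1$, and *labels* $h_1,\dots,h_{m-1}\in\{0,\dots,K-1\}$. For an integer $L\ge2$, the noise density and the locations are

$$f_L(z):=\sum_{j=1}^K(t_j-t_{j-1})\,L^{-2j}\varphi(L^{-2j}z),\qquad\theta_1:=0,\qquad g_i:=L^{2h_i+1}.$$

Put $\beta:=\int_{-\infty}^0\varphi$ and $w_i:=t_{h_i}$. Limits are taken as $L\to\infty$ with all other data fixed.

**Definition: block and ring** A *block* of level $j\in\{1,\dots,K\}$ is a maximal run of consecutive locations whose internal gaps have labels less than $j$. Blocks of different levels are regarded as distinct even if they contain the same locations. The *ring* of a block $C$ of level $j$ is

$$D_C:=\{z:\ L^{2j-1/2}\le|z-\min C|\le L^{2j+1/2}\}.$$

Its left and right halves are $D_C^-$ and $D_C^+$.

**Proposition 4** *For large $L$, the rings are pairwise disjoint, and the ring of a lower-level block contained in $C$ lies between $D_C^-$ and $D_C^+$. If $C$ has level $j$ and $\theta\in C$, then*

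$$P_\theta(D_C^-)\to\beta(t_j-t_{j-1}),\qquad P_\theta(D_C^+)\to(1-\beta)(t_j-t_{j-1}),$$

$$\sup_{B\subseteq D_C}|P_\theta(B)-P_{\min C}(B)|\to0 .$$

*In particular, the rings of the blocks containing $\theta$ have total $P_\theta$-probability $1-o(1)$.*

**Proof** A block of level $j$ has diameter at most $mL^{2j-1}$, and it is at least $L^{2j+1}$ from every other location. The statements about position follow.

For $z\in D_C$ and large $L$, the distance $|z-\theta|$ lies between $\frac12L^{2j-1/2}$ and $2L^{2j+1/2}$. Thus every component of the noise except the $j$th gives $D_C$ probability $o(1)$. Moving the $j$th component from $\theta$ to $\min C$ shifts it by at most $m/L$ of its scale. This changes it by $o(1)$ in $L^1$, and the limits follow. □

Proposition 5 bounds $q$ from below and $p$ from above.

**Proposition 5** *A multiscale problem has these properties:*

1. *If $t_{K-1}\le u$ and $\sum_i(u-w_i)\le1-u$, then $\liminf q\ge u$.*
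2. *Put $A_i:=\beta(1-w_i)$ and $B_i:=A_i+w_i$. Suppose that a progression $\eta_i=\eta_0+is$ has $\eta_0\le0$, $\eta_m\ge1$, and $\eta_i\notin(A_i,B_i)$ for $1\le i<m$. Then $\limsup p\le s$.*

**Proof** (1) On each ring of level less than $K$, decide for the leftmost location of the block. The location $\theta_{i+1}$ is leftmost at the levels $j\le h_i$, so it gets success $w_i-o(1)$. The location $\theta_1$ gets $t_{K-1}-o(1)$.

The only block of level $K$ is $\Theta$. On its ring, all the $P_\theta$ agree up to $o(1)$, are non-atomic, and have limiting mass

$$1-t_{K-1}\ \ge\ (u-t_{K-1})+\sum_i(u-w_i).$$

Divide this ring to cover the deficits.

(2) Suppose that, along a sequence of values of $L$, monotonic rules with thresholds $x_i$ have success at least $s'>s$ at every location. Let $F_L$ be the distribution function of $f_L$. Pass to a subsequence on which

$$F_L(x_i-\theta_i)\to\xi_i\quad(1\le i\le m),\qquad F_L(x_i-\theta_{i+1})\to\zeta_i\quad(0\le i<m).$$

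Then $\zeta_0=0$, $\xi_m=1$, and $\xi_i>\zeta_{i-1}+s$. For $1\le i<m$,

$$\text{either}\quad\zeta_i=\xi_i\quad\text{or}\quad\zeta_i,\xi_i\in[A_i,B_i].\tag{6}$$

To prove (6), put $\rho:=L^{2h_i+3/2}$. Components with $j\le h_i$ have scale $o(\rho)$, and the others have scale much larger than $\rho$. Hence $F_L(-2\rho)\to A_i$ and $F_L(2\rho)\to B_i$. Also $g_i=o(\rho)$.

If $|x_i-\theta_i|\le\rho$ infinitely often, the second alternative follows. Otherwise the interval $[x_i-\theta_{i+1},x_i-\theta_i]$, which has length $g_i$, eventually avoids $[-\rho/2,\rho/2]$. Every component gives it probability $o(1)$, and the first alternative follows.

Now $\zeta_0\ge\eta_0$. If $\zeta_{i-1}\ge\eta_{i-1}$, then $\xi_i>\eta_i$. For $i<m$, the first alternative of (6) gives $\zeta_i\ge\eta_i$ directly. The second gives $\eta_i<B_i$, and hence $\eta_i\le A_i\le\zeta_i$. By induction, $1=\xi_m>\eta_m\ge1$, a contradiction. □

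### 2.5 Exact Boundary

Theorem 1 shows that the bounds of proposition 3 are exact, even for rules with several pieces.

**Theorem 1**

1. *For every finite $\Theta$ and every unimodal $f$, $q\le U(p)$. If $f$ is also symmetric, $q\le U_{\rm sym}(p)$.*
2. *Let $0<s<1$, $\varepsilon>0$, and $r\ge1$, and let $\varphi$ be any symmetric unimodal density. There are a finite set of integers $\Theta$ and a finite scale mixture of $\varphi$ for which*
$$p_r\le s+\varepsilon,\qquad q\ge U_{\rm sym}(s)-\varepsilon .$$
3. *Statement 2 holds with $U$ in place of $U_{\rm sym}$ when $\varphi$ is the one-sided exponential density.*

**Proof** Statement 1 is proposition 3. The other two are proved first with $p$ in place of $p_r$.

For statement 2, let $u:=U_{\rm sym}(s)<1$, choose an odd $m\ge1/s$, and put

$$w_i:=\min(u,\,|2i-m|s),\qquad\eta_i:=\tfrac12+\big(i-\tfrac m2\big)s .$$

Here $\beta=\frac12$. For statement 3, let $u:=U(s)<1$, choose any $m\ge1/s$, and put

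$$w_i:=\min(u,\,is),\qquad\eta_i:=is .$$

Here $\beta=0$. In each case, let the $t_j$ be the distinct values among $0$, $1$, and the $w_i$. The hypothesis of proposition 5(1) holds by (4) or (3). The hypothesis of proposition 5(2) holds by the choice of $w_i$. Thus $\liminf q\ge u$ and $\limsup p\le s$.

A non-increasing rule has minimum success at most $1/m\le s$. Indeed, the sets $G_i:=\{\delta\ge\theta_i\}$ are then left half-lines, so $P_{\theta_{i+1}}(G_{i+1})\le P_{\theta_i}(G_{i+1})$. Hence

$$\sum_iS(\theta_i,\delta)=1+\sum_{i<m}\big[P_{\theta_{i+1}}(G_{i+1})-P_{\theta_i}(G_{i+1})\big]\le1 .$$

Now fix a large $L$. Replace $\Theta$ by the union of its translates $\Theta+aM$, for $a=1,\dots,r$, and let the integer $M$ tend to infinity. Under a location of the $a$th copy, $Z$ lies in the zone $aM+(-M/2,M/2)$ with probability $1-o(1)$. Using a translated rule in each zone shows that $q$ decreases by at most $o(1)$.

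A rule with $r$ pieces has at most $r-1$ break points, so it is non-decreasing or non-increasing on some zone. Clip its values there to the range of the corresponding copy, and extend it by constants outside the zone. The result is a non-decreasing or non-increasing rule for a single copy. It loses at most $o(1)$ in success on that copy. This gives the bound on $p_r$. □

**Example 2.2** For $s=1/7$ and $m=7$, the symmetric construction has $u=3/7$ and $(w_i)=\frac17(3,3,1,1,3,3)$. With Cauchy $\varphi$, it is example 2.1 after a shift and a change of scale. Statement 1 and the bound $p\ge1/7$ then give $q\to3/7$ and $p\to1/7$. □

**Corollary 2** *The following bounds hold for every finite $\Theta$, and each constant is best possible.*

| | unimodal noise | symmetric unimodal noise |
|---|---|---|
| ratio of risks | $1-p\le2(1-q)$ | $1-p\le\frac32(1-q)$ |
| difference of risks | $q-p\le\frac13$ | $q-p\le\frac27$ |
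| square law | $p\ge\frac12q^2$ | $p\ge\frac12q^2$ |

*For $m\ge2$ locations and unimodal noise, the supremum of $q/p$ is $mU(1/m)$. For odd $m\ge3$ and symmetric unimodal noise, it is $mU_{\rm sym}(1/m)$. Both are $\sqrt{2m}+O(1)$.*

**Proof** For unimodal noise, the first two bounds are the sides $k=2$ and $k=3$ of $U$. Both are equalities at $U(1/3)=2/3$.

For symmetric noise, the sides $k=1$ and $k=2$ give the first bound and

$$q-p\le\min\Big(\frac{1-p}3,\frac{1+3p}5\Big)\le\frac27 .$$

Both bounds are equalities at $U_{\rm sym}(1/7)=3/7$.

For $u=U(s)$, relation (3) gives $1\ge\sum_{j\ge0}(u-js)^+\ge u^2/(2s)$. In the other direction, with $x=2k+1$, the $k$th side of $U_{\rm sym}$ is at least $1/x+sx/2-s$. Theorem 1 also implies $U_{\rm sym}\le U$. Hence

$$\sqrt{2s}-s\le U_{\rm sym}(s)\le U(s)\le\sqrt{2s}\qquad(0<s\le1).$$

This proves the square law and its sharpness as $s\to0$.

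Finally, $p\ge1/m$, and both $U(s)/s$ and $U_{\rm sym}(s)/s$ decrease. The single-copy constructions with $s=1/m$ use exactly $m$ locations. □

The upper bounds extend to fixed-size confidence procedures.

**Corollary 3** *Let $\Theta\subset\Re$ be any nonempty bounded set, and let $e\ge0$. Allow real-valued rules, and define $p$ and $q$ from $\inf_\theta P_\theta(|\delta(Z)-\theta|\le e)$. Then $q\le U(p)$ for unimodal $f$, and $q\le U_{\rm sym}(p)$ for symmetric unimodal $f$.*

**Proof** Call a finite set $A\subseteq\Theta$ a *chain* if its gaps exceed $2e$. Let $p(A)$ and $q(A)$ refer to exact identification on $A$, and put $p_*:=\inf_Ap(A)$. An estimate is within $e$ of at most one point of a chain, so $q\le q(A)$. Theorem 1 therefore gives both bounds with $p_*$ in place of $p$. It remains to show that $p\ge s$ whenever $0<s<p_*$.

For a chain $\vartheta_1<\dots<\vartheta_k$, put $x_0:=-\infty$, and let $x_i$ be the least $x$ such that

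$$F(x-\vartheta_i)\ge F(x_{i-1}-\vartheta_i)+s .$$

These numbers exist. By induction, they do not exceed the thresholds of a monotonic rule on the chain with success greater than $s$.

Let $x^-(\theta)$ and $x^+(\theta)$ be the suprema of $x_{k-1}$ and $x_k$ over all chains ending at $\theta$. Continuity of $F$ gives

$$F(x^+(\theta)-\theta)-F(x^-(\theta)-\theta)\ge s .$$

Appending a point to a chain shows that $x^+(\theta)\le x^-(\theta')$ whenever $\theta'>\theta+2e$. Define

$$\delta(z):=\sup\{\theta\in\Theta:\ x^-(\theta)<z\}-e,$$

where the supremum of the empty set is $\inf\Theta$. This rule is non-decreasing, and $|\delta(z)-\theta|\le e$ whenever $x^-(\theta)<z\le x^+(\theta)$. □

**Remark** Unimodality cannot be dropped. Let $\Theta=\{1,\dots,m\}$, and let $V$ be uniform on $\bigcup_{j=1}^N[jm,jm+1)$. Then $q=1$. The probability of an interval varies by at most $2/N$ over $\Theta$, so $p\le1/m+2/N$.

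## 3 Randomized Monotonic Rules

This section allows a monotonic rule to be drawn at random before $Z$ is observed. The square law then becomes a logarithmic law.

**Notation** The supremum of $\min_\theta S(\theta,\delta)$ over mixtures of monotonic rules is $\bar p$. Also, $H_K:=1+\frac12+\dots+\frac1K$.

**Theorem 4**

1. *For every finite $\Theta$ and every unimodal $f$,*
$$q\le\bar p\,\big(1+\ln(1/\bar p)\big).$$
2. *Let $K\ge2$ and $\varepsilon>0$, and let $\varphi$ be any symmetric unimodal density. There are a finite $\Theta$ and a finite scale mixture of $\varphi$ for which*
$$q\ge\frac1K-\varepsilon,\qquad\bar p\le\frac1{KH_K}+\varepsilon .$$

Since $H_K/(1+\ln(KH_K))\to1$, statement 1 is asymptotically sharp, including its leading constant.

**Proof of statement 1** By the minimax theorem, there is a prior $\pi$ under which every monotonic rule has average success at most $\bar p$. List the locations by decreasing prior probability, and define $\tau_i$ as in proposition 1.

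For $0<t<1$, let $g$ be the least number with $W(g)=t$. The locations with $\tau_i\ge t$ are at least $g$ apart. Their windows $\vartheta_i+I(g)$ thus have disjoint interiors and occur in the same order as the locations. Some monotonic rule therefore has success at least $t$ at all of them, and so $\pi\{\tau\ge t\}\le\bar p/t$. Proposition 1 gives

$$q\le\int_0^1\pi\{\tau\ge t\}\,dt\le\int_0^1\min(1,\bar p/t)\,dt=\bar p\,\big(1+\ln(1/\bar p)\big).$$

(The last step is the equal-revenue calculation familiar from posted pricing.) □

**Proof of statement 2** *The problem.* Take $t_j=j/K$ and a large integer $N$. Arrange the labels so that each block of level $j\ge2$ consists of $2N+1$ blocks of level $j-1$. Call the blocks of level $1$ *sites*. The *central site* of a block is found by passing repeatedly to the middle sub-block; a site is its own central site. If a block contains the central site of a larger block, the two blocks have the same central site.

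Put into each site one location for every block whose central site it is. On the ring of each block, decide for the corresponding location. Proposition 4 gives $q\ge1/K-o(1)$.

*The weights.* Assign an interval $Q_C$ to each block, beginning with $[0,1]$ at level $K$. For a block of level $j\ge2$, divide $Q_C$ in order among the sub-blocks. The middle one gets the fraction $(j-1)/j$, and each of the others gets $1/(2Nj)$. Let $Q_C^-$ and $Q_C^+$ be the left and right halves of $Q_C$.

If $C$ has level $j$ and central site $\Gamma$, then $Q_\Gamma$ and $Q_C$ have the same midpoint, and

$$|Q_\Gamma|=|Q_C|/j .$$

Any other site of $C$ lies in a non-middle sub-block of some block centered at $\Gamma$. Its interval therefore has length at most $|Q_\Gamma|/(2N)$.

Give each location in a site $\Gamma$ the weight $\pi(\theta):=|Q_\Gamma|$. The locations correspond to the blocks, and the intervals of each level tile $[0,1]$. Hence $\sum_\theta\pi(\theta)=H_K$.

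*The bound.* Let $\delta$ be monotonic. Since $\beta=\frac12$, proposition 4 gives, uniformly in $\delta$,

$$\sum_\theta\pi(\theta)S(\theta,\delta)\le\frac1{2K}\sum_{C,\pm}\max\{\pi(\theta):\ \theta\in C\cap\delta(D_C^\pm)\}+o(1),$$

where an empty maximum is zero. Call a half-ring $D_C^\pm$ *captured* if $\delta$ takes on it a value in the central site of $C$. The half-rings that are not captured contribute at most $H_K/(2NK)$ in total.

Fix a site $\Gamma$ and a sign. Among the blocks centered at $\Gamma$ whose half-ring of that sign is captured, select the highest, if there is one. Call it $C$, and let $j$ be its level. There are at most $j$ such half-rings, so together they contribute at most

$$\frac{j\,|Q_\Gamma|}{2K}=\frac{|Q_C^\pm|}{K}.$$

The selected half-intervals have disjoint interiors. Two selected for the same site lie on opposite sides of a common midpoint. Suppose that two selected for different sites $\Gamma$ and $\Gamma'$ overlap. Their blocks are then nested, say $C'\subset C$. The block $C'$ does not contain $\Gamma$, so it lies wholly on the side of $\Gamma$ selected for $C$. By symmetry, suppose this is the left side. Then $\delta$ takes a value in $\Gamma$ on $D_C^-$ and a smaller value, in $\Gamma'$, on $D_{C'}$. But $D_{C'}$ lies to the right of $D_C^-$, which contradicts monotonicity.

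The captured half-rings therefore contribute at most $1/K$. Averaging over a mixture gives

$$H_K\,\bar p\le\frac1K+\frac{H_K}{2NK}+o(1).$$

Choose $N$ large and then $L$ large. □

## 4 Restricted Problems

The large ratios of section 2 use unequal gaps and a noise density that changes with the problem. This section removes each of these freedoms in turn.

### 4.1 Equally Spaced Locations

Theorem 5 gives the exact boundary for the parameter sets of [McKendall and Mintz, 1990].

**Theorem 5** *Let $\Theta=\Theta_n$ with $n\ge1$, and put $m=2n+1$. For every unimodal $f$,*

$$q\le p+\frac{1-p}{m}\le\Big(2-\frac1m\Big)p .$$

*For every $s\in[1/m,1)$ and every symmetric unimodal $\varphi$, there are two-component scale mixtures of $\varphi$ with $p\to s$ and $q\to s+(1-s)/m$.*

**Proof** The windows $\theta+I(1)$ show that $p\ge W(1)$. Inequality (2) gives $mq\le1+(m-1)W(1)$. The second inequality of the theorem is equivalent to $p\ge1/m$.

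For sharpness, apply proposition 5 with $K=2$, $w_i=t_1=s$, $u=s+(1-s)/m$, and $\eta_i=\frac12+(i-\frac m2)s$. Since $m$ is odd, $|\eta_i-\frac12|\ge s/2$, as required. The gaps are equal, so a shift and a change of scale carry the locations onto $\Theta_n$. The upper bound on $q$ forces both limits. □

### 4.2 Fixed Noise Distribution

Theorem 6 identifies the densities for which monotonic rules are within a constant factor on every location set.

**Theorem 6** *Fix a unimodal $f$. The supremum of $q/p$ over all finite $\Theta$ is finite if and only if $f$ is bounded. If $f\le M$, and $f\ge\lambda$ on an interval of length $\ell\le1/M$, then $p\ge\lambda\ell q$.*

**Proof** Suppose that $f\le M$, and let the interval be $[c,c+\ell]$. Since $W(g)\le Mg$, inequality (2) gives $(k-i+1)q\ell\le\ell+\theta_k-\theta_i$ for $i\le k$. Put $x_0:=-\infty$ and

$$x_k:=\max_{1\le i\le k}\{\theta_i+c+(k-i+1)q\ell\}.$$

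Then $x_k\le\theta_k+c+\ell$ and $x_k-q\ell=\max(x_{k-1},\theta_k+c)$. The intervals $[x_k-q\ell,x_k]$ thus occur in order and have disjoint interiors. On the $k$th interval, $f(z-\theta_k)\ge\lambda$. Hence $p\ge\lambda\ell q$. Every bounded unimodal density admits positive $\lambda$ and $\ell$ of this kind.

Now suppose that $f$ is unbounded, so that $W(g)/g\to\infty$ as $g\to0$. Fix a positive integer $R$. For large $k$, choose $g$ with $W(g)=1/k$. Then $d:=(Rk+1)g\to0$ as $k\to\infty$.

Let $\Theta$ consist of the outer points $\pm g,\dots,\pm Rkg$ and a set $C$ of $k$ points in $(-g,g)$. Take $C$ so close to $0$ that $|P_\theta(B)-P_0(B)|\le k^{-2}$ for all $\theta\in C$ and all $B$.

Give each outer point $\theta$ the window $\theta+I(g)$, which lies in $[-d,d]$. Divide the complement of $[-d,d]$ into $k$ sets of equal $P_0$-probability, one for each point of $C$. This shows that $q\ge(1-o(1))/k$.

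Suppose that a monotonic rule has minimum success at least $2/(Rk)$. Then the set $\{\delta\in C\}$ has $P_0$-probability at least $2/R-1/k$. Fix $z_0>0$, independent of $k$, with $P_0[-z_0,z_0]<1/R$. For large $k$, the rule takes a value in $C$ somewhere outside $[-z_0,z_0]$. Suppose it does so to the right; the other case is the mirror image.

The $Rk$ positive outer points are then chosen only on $(z_0,\infty)$. Once $d<z_0$, their densities there are at most $f(z-d)$. Their successes sum to at most $1$, whereas they must sum to at least $2$. Thus $p\le2/(Rk)$ and $\liminf q/p\ge R/2$. Since $R$ is arbitrary, the supremum is infinite. □

**Example 4.1** For standard Cauchy noise, take $M=1/\pi$, $\ell=2$, and $\lambda=1/(2\pi)$. Then $q/p\le\pi$ on every finite set of locations. This constant is not claimed to be sharp. By corollary 2, no constant serves for all finite scale mixtures of Cauchy distributions. □

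## 5 Uncertain Noise Distribution

This section lets the noise density range over an uncertainty class $\mathcal F$. The success of a rule is now minimized over both $\theta\in\Theta$ and $f\in\mathcal F$, and $p$ and $q$ are defined accordingly. Theorem 7 shows that exactly the first side of $U_{\rm sym}$ remains valid.

**Theorem 7** *For every finite $\Theta$ and every nonempty class $\mathcal F$ of symmetric unimodal densities,*

$$q\le\frac{1+2p}{3}.$$

*For every $s\in[0,1)$, there are such problems with $\Theta=\Theta_1$ and $|\mathcal F|=2$ in which $p\to s$ and $q\to(1+2s)/3$.*

**Proof** The rule that chooses the location nearest to $Z$ is monotonic and does not depend on $f$. Fix $f\in\mathcal F$. Inequality (2) holds for the present $q$, which is no larger than its value for $f$ alone.

At an interior location $\theta_i$, the rule has success $\frac12(W(g_{i-1})+W(g_i))\ge(3q-1)/2$. At an extreme location with adjacent gap $g$, it has success $\frac12(1+W(g))\ge q\ge(3q-1)/2$. This proves the bound.

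For sharpness, let $\varepsilon\to0$ in the class

$$\mathcal F=\big\{\mathcal N(0,\varepsilon^2),\quad s\,\mathcal N(0,\varepsilon^2)+(1-s)\,\mathcal N(0,\varepsilon^{-2})\big\}.$$

Choose the nearest location on $[-2,2]$. Divide the rest of the line into three sets of equal $\mathcal N(0,\varepsilon^{-2})$-probability, one for each location. This gives $q\ge s+(1-s)/3-o(1)$.

Suppose that monotonic rules keep minimum success at least $s'>s$ along a sequence $\varepsilon\to0$. Success at $\pm1$ under the first distribution eventually forces both thresholds into $[-2,2]$. The success at $0$ under the second distribution is then at most $s+o(1)$, a contradiction. Thus $\limsup p\le s$, and the upper bound on $q$ forces both limits. □

**Example 5.1** For $s=0$, the class consists of two centered Gaussian distributions. This is the robust-estimation problem of [McKendall and Mintz, 1990]. For every pair of scales, a non-monotonic rule lowers the minimax risk by at most $1/3$, and the ratio of the two minimax risks is at most $3/2$. The scales $\varepsilon$ and $1/\varepsilon$ approach both bounds. □
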